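# Mixing times for stochastic expansions in continuous dictionaries: Gamma fields and Dirichlet mixtures on the line

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lévy adaptive regression kernel (LARK) models and Dirichlet process mixtures are fitted by Markov chains that alter one kernel or one observation at a time. We bound the mixing times of such chains in one dimension, with fixed hyperparameters, without assuming that the data follow the model. For Gamma and symmetric Gamma LARK models with unit-area Gaussian kernels, log-concave likelihoods and a polynomially small truncation level, the birth–death–update sampler mixes from the empty expansion in $\exp\{O(\log^3N)\}$ steps. Here $N$ bounds the sample size, the inverse spacing of the design and the magnitude of the data, and the prior must give at least inverse-polynomial density to kernel widths down to a cutoff $N^{-2}$. A bound of the same form holds, from every starting partition, for the collapsed Gibbs sampler of a Dirichlet location–scale mixture of normals with, for example, half-Cauchy scales. Two lower bounds complement these results. Under the conjugate inverse-gamma prior, that Gibbs sampler needs $\exp(cn^{2/3}/\log^4n)$ steps on some data sets of size $n$. With the Haar kernel, no algorithm samples all LARK posteriors in quasi-polynomial time unless all of NP has randomized quasi-polynomial algorithms.

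## 1. Introduction

Many nonparametric priors describe an unknown function as a sum
$$f(x)=\sum_j\beta_j\,\phi_{\omega_j}(x)\tag{1}$$
in which the number of terms, the coefficients, and the location and width of each kernel are random. In the LARK models of Wolpert, Clyde and Tu (2011), the pairs $(\beta_j,\omega_j)$ are the jumps of a Lévy random field. Normalizing a Gamma field gives the Dirichlet mixtures of Escobar and West (1995). The posterior distributions are explored by local moves: reversible jump steps [Green (1995)] in the first case, and Gibbs reallocation of single observations [MacEachern (1994), Neal (2000)] in the second.

Wolpert, Clyde and Tu argue that a continuous dictionary avoids some of the poor mixing of variable selection on a fine grid. They count the cost of an iteration, but leave open how many iterations are needed. There is reason to fear that the number is exponential. The dictionary is redundant, the number of kernels in use may grow like a power of $n$, and quite different expansions may fit the same data.

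Known quantitative results do not cover this situation.

- Yang, Wainwright and Jordan (2016) prove rapid mixing for variable selection under sparsity and restricted eigenvalue conditions. The latter fail for a continuous dictionary.
- Mou et al. (2019) give a polynomial-time sampler for a symmetric two-component mixture. Tosh and Dasgupta (2014) give lower bounds for Gibbs samplers for finite Gaussian mixtures with known variance.
- Spectral gaps for spatial birth–death processes are known under conditions on the activity or the pair potential [Kondratiev, Kuna and Ohlerich (2013), Göbel et al. (2026)]. Here the strength of the interaction grows with the sample size.

In this article we show that, on the line, two standard samplers mix in quasi-polynomial time when the kernel is a Gaussian density, the field is Gamma, and narrow kernels are not too improbable a priori (Theorems 1 and 2). The data enter only through their number, magnitude and spacing. We assume no smoothness, sparsity, separation of components or warm start. We know of no earlier subexponential bound of this generality for either sampler. The scale prior and the kernel both matter: the conjugate scale prior can make the Gibbs sampler stretched-exponentially slow (Theorem 3), and the Haar kernel makes LARK sampling NP-hard (Theorem 4).

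The proof joins two expansions by replacing one with the other from left to right. Paths with a complementary encoding go back to Jerrum and Sinclair (1989), and sweeps across a small cut to Berger et al. (2005). The difficulty here is that arbitrarily many kernels, of all widths, cross each cut. We use the convolution property of the Gaussian to break all of them into the same $O(\log^2N)$ pieces. The weights are nonnegative, so the total mass, which the Gamma prior penalizes exponentially, does not increase.

Section 2 describes the model and states the main theorem. Section 3 constructs the cut, and Section 4 proves the theorem. Section 5 treats Dirichlet mixtures and Section 6 the Haar kernel. Section 7 discusses limitations. The lower bounds are proved in the Appendix.

## 2. Stochastic expansions and their samplers

### 2.1. Gamma LARK models

Let $\varphi$ be the standard normal density. For $\omega=(\chi,s)$ set
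$$\phi_\omega(x)=s^{-1}\varphi\{(x-\chi)/s\}.$$
Fix $\gamma,\eta>0$. The *atoms* $(\beta_j,\omega_j)$ form a Poisson process with intensity
$$\nu_\varepsilon(d\beta\,d\omega)=v(\beta)\mathbf 1_{\{|\beta|>\varepsilon\}}\,d\beta\,\pi(d\omega),\qquad v(\beta)=\gamma|\beta|^{-1}e^{-\eta|\beta|}.\tag{2}$$
The coefficient ranges over $(0,\infty)$ for the Gamma field and over $\mathbb R$ for the symmetric Gamma field. We treat both together.

A configuration $\xi$ of atoms is identified with the measure $\sum_j\beta_j\delta_{\omega_j}$. Write $J(\xi)$ for its number of atoms, $\|\xi\|=\sum_j|\beta_j|$ for its mass, and $f_\xi$ for the sum (1). The log-likelihood is $\ell(\xi)=\sum_{i=1}^n\ell_i(f_\xi(x_i))$, and $\mu$ denotes the posterior distribution.

A single number $N$ measures the size of the problem.

**(A1)** The design points $x_1<\dots<x_n$ lie in $\mathcal X=[x_0,x_{n+1}]$. We have $n\le N$, $|\mathcal X|\le N$, and $x_{i+1}-x_i\ge1/N$ for $0\le i\le n$.

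**(A2)** The probability measure $\pi$ has a density on $\Omega=\mathbb R\times[N^{-2},\infty)$. For some $H\ge0$, this density is at least $e^{-H}$ on $\Omega_0=\mathcal X\times[N^{-2},|\mathcal X|]$.

**(A3)** Each $\ell_i$ is concave and differentiable on $\mathbb R$ (on $[0,\infty)$ for the Gamma field), and
$$\ell_i(0)=0,\qquad|\ell_i'(t)|\le N(1+|t|),\qquad\ell_i(t)\le N\log(2+|t|).$$

**(A4)** $e^{-N}\le\varepsilon\le N^{-10}$.

Gaussian regression with variance $\sigma^2$ satisfies (A3) when $N\ge(1+\max_iy_i^2)/\sigma^2$. Logistic regression is also covered. Repeated observations at one design point may be combined in one $\ell_i$.

In Sections 2–4, positive constants $c,C$ depend only on $(\gamma,\eta)$, uniformly over compact sets of these parameters, and $N$ exceeds such a constant.

We use the multivariate Mecke formula [Last and Penrose (2018), Theorem 4.4]. If $\xi$ is Poisson with intensity $\nu$ and $\Psi\ge0$, then
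$$\mathsf E\sum^{\ne}_{a_1,\dots,a_j\in\xi}\Psi(\xi;a_1,\dots,a_j)=\int\mathsf E\,\Psi(\xi+a_1+\dots+a_j;a_1,\dots,a_j)\,d\nu^{\otimes j}.\tag{3}$$

### 2.2. The reversible jump sampler

The chain stays in place with probability $1/2$. Otherwise it chooses uniformly among four moves; the first two are those of Geyer and Møller (1994).

- *Birth.* Propose a new atom with $\omega\sim\pi$ and $\beta$ drawn from a density $q_B$. Accept with probability $1\wedge\{e^{\Delta\ell}v(\beta)/[(J+1)q_B(\beta)]\}$, where $\Delta\ell$ is the change in log-likelihood.
- *Death.* Propose to delete a uniformly chosen atom, using the reciprocal acceptance ratio.
- *Update.* Add to the coefficient of a uniformly chosen atom an increment with symmetric density $q_U$. Accept with probability $1\wedge\{e^{\Delta\ell}v(\beta')/v(\beta)\}$.
- Any other $\mu$-reversible move, such as an update of a location or width, or no move.

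Proposals outside the support of (2) are rejected. We require only that $q_B\ge1/N$ on $(\varepsilon,2\varepsilon]$ and $q_U\ge1/N$ on $[-5\varepsilon,5\varepsilon]$. Let $P$ be the transition kernel.

**Theorem 1.** *Assume (A1)–(A4) and put $\Lambda=H+\log(1/\varepsilon)$. Then*
$$\|P^t(\varnothing,\cdot)-\mu\|_{TV}\le e^{-N}\qquad\text{for all }t\ge\exp(C\Lambda\log^2N).$$
*If independent prior jumps with $|\beta|\le\varepsilon$ are appended to the state at such a time, the resulting law is within $CN^9\varepsilon$, in total variation, of the posterior under the untruncated field.*

For $\varepsilon=N^{-10}$ and $H=O(\log N)$, the bound is $\exp\{O(\log^3N)\}$. Uniform locations with half-Cauchy widths, restricted to $\Omega$, are an example. Log-normal widths give $\exp\{O(\log^4N)\}$.

## 3. Cutting Gaussian kernels

Put $\rho=(32\log N)^{1/2}$ and call $[\chi-\rho s,\chi+\rho s]$ the *window* of $\omega$. For $\omega\in\Omega$, the kernel is at most $N^2$ everywhere and at most $N^{-14}$ outside its window. Its derivatives in $\chi$ and $s$ are bounded by $N^4$.

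Approximation by Gaussians on lattices at several scales is familiar [Hangelbroek and Ron (2010)]. The following version also controls signs and total mass.

**Lemma 1.** *For each $1\le k\le n$ there is a set $\mathcal A_k\subset\Omega_0$ of at most $r=C\log^2N$ points with the following property. If the window of $\omega\in\Omega$ contains $x_k$, there are nonnegative measures $m^-,m^0,m^+$ on $\mathcal A_k$, of combined mass at most one, such that for $1\le i\le n$ the numbers $f_{m^-}(x_i)$, $f_{m^0}(x_i)$, $f_{m^+}(x_i)$ are within $N^{-11}$ of*
$$\phi_\omega(x_i)\mathbf 1_{\{i<k\}},\qquad\phi_\omega(x_i)\mathbf 1_{\{i=k\}},\qquad\phi_\omega(x_i)\mathbf 1_{\{i>k\}},\tag{4}$$
*respectively.*

*Proof.* We first split one kernel. Let $s'$ be the largest integer power of two not exceeding $\min(s/2,N)$, and suppose $s'\ge N^{-2}$. With $u^2=s^2-s'^2$,
$$\phi_{\chi,s}(x)=\int\phi_{z,s'}(x)\,\phi_{\chi,u}(z)\,dz.$$
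As a function of $z$, the integrand is $\phi_{\chi,s}(x)$ times a normal density of variance at least $3s'^2/4$. By Poisson summation, its Riemann sum over $h\mathbb Z$, with $h=s'/\rho$, has relative error at most $N^{-16}$.

Likewise, the weights $h\phi_{\chi,u}(z)$ sum to $1+O(N^{-16})$. Those with $|z-\chi|>\rho s$ sum to $O(N^{-16})$; drop them and renormalize. We obtain a convex combination of *children* $\phi_{z,s'}$ that is uniformly within $CN^{-14}$ of $\phi_{\chi,s}$.

Let $E=\{x_0,x_k,x_{n+1}\}$. Starting with $\omega$, repeatedly split every kernel whose window meets $E$ and has length at least $1/N$. All children have width at least $1/(8\rho N)\ge N^{-2}$. The process stops after $O(\log N)$ generations, with a convex combination within $CN^{-14}\log N$ of $\phi_\omega$.

Distribute its terms as follows.

- A term whose window lies in $(x_0,x_k)$ goes into $m^-$. A term whose window lies in $(x_k,x_{n+1})$ goes into $m^+$.
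- A term whose window contains $x_k$ has no other design point in its window. Replace it by the multiple of $\phi_{x_k,N^{-2}}$ having the same value at $x_k$, and put this into $m^0$. The weight does not increase, since no kernel is higher at $x_k$.
- Every remaining term has no design point in its window. Discard it.

The bound outside windows now gives (4).

The terms of $m^\pm$ are children $(z,s')\in\Omega_0$ with $z\in(s'/\rho)\mathbb Z$ and $\operatorname{dist}(z,E)\le8\rho s'$. Indeed, either the parent has width $s<4s'$ and $\operatorname{dist}(z,E)\le2\rho s$, or $s'>N/2$ and $z\in\mathcal X$. There are $O(\rho^2)$ such points at each of $O(\log N)$ dyadic widths. Together with $(x_k,N^{-2})$, they form $\mathcal A_k$. ∎

We extend this construction to triples $(m_k^-,m_k^0,m_k^+)(\omega)$ for all $\omega\in\Omega$ and $0\le k\le n+1$. For $k=0$ use $(0,0,\delta_\omega)$, and for $k=n+1$ use $(\delta_\omega,0,0)$. For $1\le k\le n$ use

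- the triple of Lemma 1 if the window contains $x_k$;
- $(0,0,0)$ if the window contains no design point;
- otherwise, $(\delta_\omega,0,0)$ if the window is to the left of $x_k$, and $(0,0,\delta_\omega)$ if it is to the right.

These triples are measurable in $\omega$, have combined mass at most one, and approximate (4) within $N^{-11}$. Note that $\delta_\omega$ never moves directly between the third and first positions when $k$ increases by one.

## 4. Mixing of the reversible jump sampler

### 4.1. Preliminary bounds

Put $R=N^3$ and
$$G=\{J\le R,\ \|\xi\|\le R\},\qquad G'=\{J\le3R,\ \|\xi\|\le3R\}.$$
Let $S(\xi,\cdot)$ be the following unnormalized kernel of *small moves*. It adds an atom according to $d\beta\,\pi(d\omega)$ on $\varepsilon<\beta\le2\varepsilon$. In addition, for each existing atom, it replaces the coefficient $\beta$ according to Lebesgue measure on the admissible values within $5\varepsilon$ of $\beta$.

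**Lemma 2.** *(a) $\mu(\varnothing)\ge e^{-CN^2\log N}$ and $\mu(G^c)\le e^{-cN^3}$.*

*(b) Each $\ell_i$ is $5N^6$-Lipschitz on $|t|\le4N^5$.*

*(c) $P(\xi,\cdot)\ge N^{-5}S(\xi,\cdot)$ for $\xi\in G'$.*

*Proof.* By (A3),
$$\ell(\xi)\le N^2\log(2+N^2\|\xi\|)\le CN^2\log N+\eta\|\xi\|/4.\tag{5}$$
Under the prior, the empty configuration has probability at least $e^{-CN}$, and
$$\mathsf E\,e^{J+\eta\|\xi\|/2}=\exp\int(e^{1+\eta|\beta|/2}-1)\,d\nu_\varepsilon\le e^{CN}.$$
So the normalizing constant $\mathsf Ee^\ell$ lies between $e^{-CN}$ and $e^{CN^2\log N}$. Since $J+\eta\|\xi\|/4\ge cR$ off $G$, part (a) follows. Part (b) is immediate from (A3).

By (b), a small move from $G'$ changes $\ell$ by at most $25N^9\varepsilon\le25/N$. A small birth therefore has transition density
$$\tfrac18\min\{q_B(\beta),\,e^{\Delta\ell}v(\beta)/(J+1)\}\ge c/N.$$
For a small update $v(\beta')/v(\beta)\ge e^{-5\eta\varepsilon}/6$, so its transition density is at least $c/(NR)$. ∎

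### 4.2. A path between two expansions

Fix $\xi,\xi'\in G$. We first construct a continuous path of measures and then approximate it by small moves.

**The continuous path.** Give each atom $a=(\beta_a,\omega_a)$ of $\xi$ or $\xi'$ a pair $(\sigma_a,\bar\sigma_a)$ of nonnegative measures, initially $(0,\delta_{\omega_a})$. Define
$$z=\sum_{a\in\xi'}\beta_a\sigma_a+\sum_{a\in\xi}\beta_a\bar\sigma_a,\qquad
\bar z=\sum_{a\in\xi'}\beta_a\bar\sigma_a+\sum_{a\in\xi}\beta_a\sigma_a.$$
For $k=0,\dots,n$ in turn, perform two operations, omitting the first when $k=0$. The triples are evaluated at $\omega_a$.

1. *Crossing $x_k$.* Move all pairs simultaneously along
$$\big(m_k^-+\theta m_k^0,\ (1-\theta)m_k^0+m_k^+\big),\qquad0\le\theta\le1.$$
2. *Passing from $k$ to $k+1$.* For one atom at a time, in order of location, move its pair linearly from $(m_k^-+m_k^0,\ m_k^+)$ to $(m_{k+1}^-,\ m_{k+1}^0+m_{k+1}^+)$.

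Thus $z$ goes from $\xi$ to $\xi'$ along at most $(n+1)(2R+1)$ line segments. Throughout,
$$\|z\|+\|\bar z\|\le\|\xi\|+\|\xi'\|.\tag{6}$$
In the second operation both endpoints represent the same division of the design, between $x_k$ and $x_{k+1}$. Hence at every moment there are $\theta_i\in[0,1]$ with
$$\begin{aligned}f_z(x_i)&=\theta_if_{\xi'}(x_i)+(1-\theta_i)f_\xi(x_i)+O(N^{-8}),\\
f_{\bar z}(x_i)&=(1-\theta_i)f_{\xi'}(x_i)+\theta_if_\xi(x_i)+O(N^{-8}).\end{aligned}\tag{7}$$

Call the points of the sets $\mathcal A_k$ *auxiliary*. We regard these sets as disjoint labelled copies; (6) still holds with this convention. At most $2r$ auxiliary points are in use on a segment.

The only other coefficient that can change on a segment is that of the atom $a$ being processed. It moves between $0$ and $\beta_a$. By the last observation of Section 3, $\omega_a$ occurs in at most one of $z,\bar z$ during that segment. Every other original atom is either absent from both measures or present, unchanged, in exactly one.

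**The discrete path.** Replace each auxiliary point by an independent draw from $\pi$ conditioned on a square of side $N^{-15}$ in $\Omega_0$ containing that point. Divide each segment into $\lceil4R/\varepsilon\rceil$ equal steps, so that no coefficient changes by more than $\varepsilon$ in a step.

Represent each auxiliary coefficient $b$, and the coefficient $b$ of $a$ if it is changing, by
$$b+\operatorname{sgn}(b)\,\varepsilon U,\qquad U\sim\mathsf{Un}(1,2),\quad\operatorname{sgn}(0)=1.$$
Use a fresh $U$ for each coefficient at each step, and change the coefficients one at a time. At an end of the segment where $a$ has its full coefficient, use $\beta_a$ itself.

The atoms of $\mathcal A_{k+1}$ are born just before the passage from $k$ to $k+1$, and those of $\mathcal A_k$ die just after it. These births and deaths, and those of original atoms, all occur at $b=0$.

This gives a random path from $\xi$ to $\xi'$ inside $G'$, of length at most $N^C/\varepsilon$. For the Gamma field all its coefficients are positive. Orient each edge $(\zeta,\zeta')$ so that it is either a birth, or an update to a randomized coefficient. Every oriented edge is a small move.

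To the initial vertex $\zeta$ of an oriented edge associate a configuration $\bar\zeta\in G'$, obtained from the current $\bar z$ by the same randomization, performed independently. At the design points, randomizing and discretizing change the functions in (7) by
$$O(rN^2\varepsilon+RN^4N^{-15})=O(rN^{-8}).$$
They change the masses by $O(r\varepsilon)$. Put $W(\xi)=\exp\{\ell(\xi)-\eta\|\xi\|\}$. Concavity of the $\ell_i$, (6), (7) and Lemma 2(b) give
$$W(\xi)W(\xi')\le C\,W(\zeta)W(\bar\zeta).\tag{8}$$

### 4.3. A Poincaré inequality

For bounded measurable $F$, write $\operatorname{osc}F=\sup F-\inf F$ and
$$\mathcal D(F)=\int_{G'}\mu(d\zeta)\int S(\zeta,d\zeta')\{F(\zeta)-F(\zeta')\}^2.$$
The next bound is a weak Poincaré inequality of the kind introduced by Röckner and Wang (2001).

**Proposition 1.** *Under (A1)–(A4), with $B=\exp(C\Lambda\log^2N)$,*
$$\mathsf{Var}_\mu F\le B\,\mathcal D(F)+e^{-cN^3}(\operatorname{osc}F)^2.$$

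*Proof.* Write the variance as $\frac12\iint\{F(\xi)-F(\xi')\}^2d\mu\,d\mu$. By Lemma 2(a), the pairs outside $G\times G$ give the last term. On $G\times G$ apply the Cauchy–Schwarz inequality along the path. It then suffices to show that
$$\iint_{G\times G}\mathsf E\sum_{(\zeta,\zeta')}\{F(\zeta)-F(\zeta')\}^2\,d\mu\,d\mu\le e^{Cr\Lambda}\mathcal D(F),\tag{9}$$
where the sum is over oriented edges and $\mathsf E$ averages over the randomization.

Let $\Pi_0$ be the Poisson law with intensity
$$\nu_0=\gamma|\beta|^{-1}\mathbf 1_{\{\varepsilon<|\beta|\le3R\}}\,d\beta\,\pi(d\omega),$$
using the same signs as in (2). Its total mass satisfies $|\nu_0|\le C\Lambda$. On configurations with all $|\beta_j|\le3R$, we have $d\mu=W\,d\Pi_0/Z_0$ for a constant $Z_0\ge\int W\,d\Pi_0$.

Consider the edges in a passage from $k$ to $k+1$. Fix $k$, the position of the edge within its segment, and whether the processed atom $a$ belongs to $\xi$ or $\xi'$. There are at most $N^C/\varepsilon$ such choices. By (3), the sum over $a$ becomes an integral against $\nu_0(da)$, with the other atoms distributed as $\Pi_0\otimes\Pi_0$. By (8), the integrand is at most the expectation of
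$$CZ_0^{-2}\,\mathbf 1_{G'}(\zeta)\mathbf 1_{G'}(\bar\zeta)\,W(\zeta)W(\bar\zeta)\{F(\zeta)-F(\zeta')\}^2.\tag{10}$$
We dominate the measure against which (10) is integrated in three steps.

*Randomized quantities.* Given $\xi$ and $\xi'$, these are independent. Each randomized coefficient has Lebesgue density at most $1/\varepsilon$. Each auxiliary point has density at most $e^HN^{30}$ relative to $\pi$. Thus each of the at most $4r$ auxiliary atoms in $\zeta$ and $\bar\zeta$ has density at most $e^{C\Lambda}$ relative to $\nu_0$.

Replace all these densities by their bounds, retaining the restriction that $(\zeta,\zeta')$ is a small move. Drop the restriction $(\xi,\xi')\in G\times G$. The integral now depends on the original atoms other than $a$ only through the unchanged parts $\zeta_0,\bar\zeta_0$ of $\zeta,\bar\zeta$.

*Unchanged atoms.* Given $k$ and $a$, the space $\Omega$ is divided into three deterministic sets. Atoms in the first stay in their original configurations, those in the second are exchanged between the two, and those in the third are deleted. So $\zeta_0$ and $\bar\zeta_0$ are independent Poisson processes, with intensity $\nu_0$ restricted to the first two sets. Their joint law is $\Pi_0\otimes\Pi_0$ conditioned on having no atoms in the third set. It is therefore bounded by $e^{2|\nu_0|}\Pi_0\otimes\Pi_0$, which does not depend on $a$.

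*The processed atom.* Split the integral over $a$ into the following cases.

- If $a$ appears unchanged, it does so in exactly one of $\zeta,\bar\zeta$, and is integrated against $\nu_0$.
- If $\omega_a$ appears with a randomized coefficient, it does so in exactly one of $\zeta,\bar\zeta$, or as the atom born on the edge. Integrating out $\beta_a$ gives a factor $|\nu_0|$ and leaves $\pi(d\omega_a)$. The resulting atom has density at most $e^{C\Lambda}$ relative to $\nu_0$, or relative to the birth part of $S$.
- If $a$ does not appear, integrating it out gives a factor $|\nu_0|$.

Up to a factor $e^{Cr\Lambda}$, the measure is now of the following form. The configurations $\zeta$ and $\bar\zeta$ are obtained from independent draws from $\Pi_0$ by adding at most $2r+1$ atoms to each, every added atom being integrated against $\nu_0$. Then $\zeta'$ is integrated against $S(\zeta,\cdot)$.

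By (3), for $\Psi\ge0$ supported on $G'$,
$$\iint\Psi(\zeta_0+a_1+\dots+a_j)\,d\Pi_0\,d\nu_0^{\otimes j}\le(3R)^j\int\Psi\,d\Pi_0.$$
The integral of (10) is consequently at most
$$e^{Cr\Lambda}\,\mathcal D(F)\,Z_0^{-1}\int W(\bar\zeta)\,\Pi_0(d\bar\zeta)\le e^{Cr\Lambda}\mathcal D(F).$$

Crossings, and births and deaths of auxiliary atoms, are handled in the same way without a processed atom. Summing over the choices proves (9). ∎

### 4.4. Proof of Theorem 1

Let $F_t$ be the density of $P^t(\varnothing,\cdot)$ relative to $\mu$, and let $V_t=\mathsf{Var}_\mu F_t$. By reversibility $F_{t+1}=PF_t$, so $0\le F_t\le1/\mu(\varnothing)$. The operator $P$ is positive semidefinite because the chain is lazy. With Lemma 2(c), this gives
$$V_t-V_{t+1}\ge\langle F_t,(I-P)F_t\rangle_\mu\ge\tfrac12N^{-5}\mathcal D(F_t).$$
Proposition 1 and iteration yield
$$V_t\le\frac{\exp\{-t/(2N^5B)\}}{\mu(\varnothing)}+\frac{e^{-cN^3}}{\mu(\varnothing)^2}.$$
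By Lemma 2(a), this is at most $e^{-2N}$ for $t\ge N^8B$. The first assertion follows.

For the second, let $\xi_0$ consist of the prior jumps with $|\beta|\le\varepsilon$, and put $u=\|\xi_0\|$. The exponential formula for Poisson processes gives $\mathsf Ee^{u/\varepsilon}\le C$. Relative to the product of $\mu$ and the prior of $\xi_0$, the untruncated posterior has density proportional to $e^\Delta$, where $\Delta=\ell(\xi+\xi_0)-\ell(\xi)$.

For $\xi\in G$, (A3) and concavity give
$$-CN^9(u+u^2)\le\Delta\le CN^9u.$$
Hence $\mathsf E|e^\Delta-1|\le CN^9\varepsilon$ there. The integral of $1+e^\Delta$ over $\{\xi\notin G\}$ is at most $e^{-cN^3}$, by (5) and the proof of Lemma 2(a). Since $\varepsilon\ge e^{-N}$, the result follows. ∎

## 5. Dirichlet process mixtures

Now let $x_1,\dots,x_n$, $n\ge2$, be distinct observations. Model them as a sample from $\int\phi_\omega\,Q(d\omega)$, where $Q\sim\mathsf{DP}(\gamma\pi)$ and $\pi$ is a fixed probability measure on $\mathbb R\times(0,\infty)$. Nothing in this model is truncated.

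The posterior of the partition $\mathcal P$ of the observations into clusters is
$$p(\mathcal P)\propto\prod_{A\in\mathcal P}w(A),\qquad w(A)=\gamma\,\Gamma(|A|)\int\prod_{i\in A}\phi_\omega(x_i)\,\pi(d\omega).$$
The random-scan *collapsed Gibbs sampler* chooses $i$ uniformly and redraws its cluster given the partition $\mathcal P_{-i}$ of the other observations. Put
$$N_*=\max\Big\{n,\ \max_{i\ne j}|x_i-x_j|^{-1},\ \max_ie^{x_i^2}\Big\}.$$
For a sample from any bounded density with sub-Gaussian tails, $\log N_*=O(\log n)$ with probability tending to one.

### 5.1. Polynomial tails for the scale prior

**Theorem 2.** *Suppose $\pi$ has a bounded density that is at least $c_0e^{-a\chi^2}\min(s,1/s)^a$ for some $a,c_0>0$. For every data set without ties, the inverse spectral gap of the collapsed Gibbs sampler is at most $\exp(C\log^3N_*)$, where $C$ depends only on $\gamma$ and $\pi$. The same bound holds for the time to reach total variation distance $1/4$ from any starting partition.*

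A normal location with an independent half-Cauchy standard deviation satisfies the hypothesis.

*Proof.* Integrating over $(\chi,s)\in[0,1]\times[1,2]$ shows that
$$w(A)\ge\Gamma(|A|)N_*^{-C|A|}.\tag{11}$$
Take $N$ to be a sufficiently large fixed power of $N_*$. In particular, $w(\{i\})\ge n/N$. Order the data and let $\mathcal X=[x_1-1,x_n+1]$.

Consider the Gamma LARK model with $\eta=1$, $\varepsilon=N^{-10}$, the measure $\gamma\pi$ restricted to $s\ge N^{-2}$, and $\ell_i(t)=\log(1+Nt)$. The restricted measure has mass in $[\gamma/2,\gamma]$, and (A1)–(A4) hold with $\Lambda\le C\log N$.

Given $\xi\sim\mu$, allocate the observations independently. Observation $i$ goes to atom $j$ with weight $\beta_j\phi_{\omega_j}(x_i)$, or to a separate singleton with weight $1/N$. By (3), the resulting partition has law $\tilde p\propto\prod_A\tilde w(A)$, where
$$\tilde w(A)=\gamma\int_\varepsilon^\infty\beta^{|A|-1}e^{-\beta}d\beta\int_{s\ge N^{-2}}\prod_{i\in A}\phi_\omega(x_i)\,\pi(d\omega)+N^{-1}\mathbf 1_{\{|A|=1\}}.$$

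We compare $\tilde w$ with $w$. Truncating $\beta$ causes a relative error of at most $\varepsilon$. For a singleton, the omitted widths contribute at most $CN^{-2}$, because $\pi$ has a bounded density. For $|A|\ge2$ and $s<N^{-2}$, the product of kernels is at most
$$s^{-|A|}e^{-1/(4N^2s^2)}\le N^{2N}e^{-N^2/4},$$
which is negligible by (11). Thus $|\tilde w(A)/w(A)-1|\le2/n$, with $\tilde w(A)/w(A)\ge1-1/N$. It follows that
$$C^{-1}\le\tilde p/p\le C,\qquad\min\tilde p\ge N^{-Cn}.\tag{12}$$
The second bound uses $N^{-C|A|}\le\tilde w(A)\le N^{C|A|}$ and the fact that there are at most $n^n$ partitions.

For a function $F$ of the partition, let $g(\xi)$ and $V(\xi)$ be its conditional mean and variance given $\xi$. A small move changes the conditional law of the partition by at most $5nN^3\varepsilon\le1/2$ in total variation. Integrating over the common part of the two laws gives
$$\{g(\xi)-g(\xi')\}^2\le4\{V(\xi)+V(\xi')\}.$$
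By Lemma 2(c) and stationarity, $\mathcal D(g)\le8N^5\mathsf E_\mu V$. Proposition 1 therefore gives
$$\mathsf{Var}_{\tilde p}F\le(1+8N^5B)\,\mathsf E_\mu V+e^{-cN^3}(\operatorname{osc}F)^2.$$
Since $(\operatorname{osc}F)^2\le2\,\mathsf{Var}_{\tilde p}F/\min\tilde p$, the last term can be absorbed on the left.

The inequality of Efron and Stein (1981) bounds the variance of a function of independent variables by the sum of its expected one-coordinate conditional variances. Apply it to the allocations given $\xi$. Conditioning on $\mathcal P_{-i}$ alone, instead of on $\xi$ and the other allocations, can only increase an expected conditional variance. Hence
$$\mathsf{Var}_{\tilde p}F\le CN^5B\sum_{i=1}^n\mathsf E_{\tilde p}\mathsf{Var}_{\tilde p}(F\mid\mathcal P_{-i}).$$

Each variance term is an infimum of mean squared errors. So (12) allows us to replace $\tilde p$ by $p$ at the cost of a constant, as in Holley and Stroock (1987). The sum is then $n$ times the Dirichlet form of the Gibbs sampler, which proves the bound on the gap. The sampler is an average of orthogonal projections, so its mixing time is at most $C\log(1/\min p)$ times its inverse gap. Now use (12). ∎

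### 5.2. The conjugate prior

The customary base measure gives narrow components exponentially small probability. This is known to weaken the available upper bounds on contraction rates [Canale and De Blasi (2017), Naulet and Rousseau (2017)]. It also changes the order of the mixing time.

**Theorem 3.** *Fix $a,b,\gamma>0$. Under $\pi$, let $\lambda=s^{-2}\sim\mathsf{Ga}(a,b)$ and $\chi\mid\lambda\sim\mathsf{No}(0,1/\lambda)$. For every sufficiently large $n$ there is a data set with $N_*\le n^4$ on which the collapsed Gibbs sampler, started from one cluster, remains at total variation distance at least $1/2$ from the posterior for $\exp(cn^{2/3}/\log^4n)$ steps.*

The proof is in Appendix A.1. On these same data, the sampler for any prior in Theorem 2 mixes in $\exp\{O(\log^3n)\}$ steps.

## 6. The Haar kernel

One spatial dimension does not by itself make sampling tractable. Consider the unit-area Haar kernel $\phi_\omega=s^{-1}\mathbf 1_{(\chi,\chi+s]}$. It too can be cut without increasing mass, but pieces of different kernels cannot be collected on a small common set.

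Define the *pattern* of a configuration to be the list giving, for each kernel, the design points it covers and its height $\beta/s$, rounded toward zero to a multiple of $1/N$.

**Theorem 4.** *Consider either Gamma model with the Haar kernel, $\gamma=\eta=1$, $\varepsilon=N^{-10}$, $\pi$ uniform on $[0,1]\times[N^{-2},1]$, design $x_i=i/(n+1)$, and Gaussian errors of known variance. Suppose a randomized algorithm, given $N$ and any rational data and variance satisfying (A1) and (A3), produces in time $\exp(\log^{O(1)}N)$ a pattern whose law is within $1/4$ of its posterior law in total variation. Then every problem in NP has a randomized quasi-polynomial-time algorithm.*

The proof is in Appendix A.2. Apart from the kernel, these models satisfy all the hypotheses of Theorem 1, with $H=0$.

## 7. Discussion

In the models of Theorems 1 and 2, redundancy of the dictionary helps the sampler. Narrow kernels allow it to join two competing explanations of the data at a cost that is polylogarithmic in log-probability, even if neither explanation uses narrow kernels. Theorem 3 shows that suppressing such kernels can be very costly.

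The bounds identify an order of complexity and are too large to serve as practical run lengths. We do not know whether they can be improved to polynomial bounds.

Theorem 1 also differs from the implementation of Wolpert, Clyde and Tu (2011). It uses kernels of unit area rather than unit height, a truncation level that decreases with $N$, and a conventional death move. Its bound is quasi-polynomial only for priors that favor narrow kernels more than their default Gamma law for the inverse scale does. Stable fields, random hyperparameters, unknown error variance and higher dimensions are not covered.

## Appendix: Details of proofs

### A.1. Proof of Theorem 3

Let $K=c_1n^{1/3}$, where $c_1$ is a small constant. Draw the data independently from the density
$$\varphi(x)\big(1+\tfrac12\sin Kx\big).$$
Each assertion below about the data holds with probability tending to one. In particular, $N_*\le n^4$.

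Let $\omega_1,\dots,\omega_n$ be the latent parameters of the observations. For an event $E$ concerning them, put
$$Z(E)=\mathsf E_{\rm prior}\Big[\mathbf 1_E\prod_i\phi_{\omega_i}(x_i)/\varphi(x_i)\Big].$$
The posterior probability of $E$ is $Z(E)/Z$, where $Z$ is the value for the whole space. For one observation $X$,
$$\mathsf E\{\phi_\omega(X)/\varphi(X)\}=1+\tfrac12e^{-K^2/(2\lambda)}\sin K\chi.\tag{13}$$

*A bottleneck.* Given the partition, the precision of a cluster $A$ is Gamma distributed, with shape $a+|A|/2$ and rate
$$b_A=b+\tfrac12\min_\chi\Big\{\chi^2+\sum_{i\in A}(x_i-\chi)^2\Big\}.$$
Write $\bar\lambda_A$ for its mean. Adding or removing one observation changes $b_A$ by at most $2\max_ix_i^2$. It therefore multiplies $\bar\lambda_A$ by at most $C\log n$. A singleton has $\bar\lambda_A\le C$.

Put $T=K^2/\log^3n$. Let $\mathcal U$ be the set of partitions with all $\bar\lambda_A\le T$, and let $\partial\mathcal U$ consist of those from which one move can leave $\mathcal U$. Every partition in $\partial\mathcal U$ has a cluster with $\bar\lambda_A\ge T/(C\log n)$.

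For a large constant $C_1$, define
$$E_0=\{\max_i\lambda_i\le C_1T\log n\},\qquad E_1=E_0\cap\{\max_i\lambda_i\ge T/(C_1\log n)\}.$$
A Gamma variable with shape at least $1/2$ and mean $\bar\lambda$ satisfies $\mathsf Ee^{\lambda/(4\bar\lambda)}\le\sqrt2$. By the Paley–Zygmund inequality, it exceeds $\bar\lambda/2$ with probability at least $1/12$. Thus
$$Z(\mathcal U)\le2Z(E_0),\qquad Z(\partial\mathcal U)\le24Z(E_1).$$

On $E_0$, the expression (13) is at most $1+1/n$ for each $\omega_i$. Also, $E_1$ has prior probability at most $Cne^{-cT/\log n}$. Fubini's theorem and Markov's inequality give
$$Z(\mathcal U)\le n,\qquad Z(\partial\mathcal U)\le e^{-cT/\log n}.\tag{14}$$

The one-cluster partition $\mathcal P_1$ has $\bar\lambda\to1$, so it belongs to $\mathcal U$. Its prior probability is at least $cn^{-\gamma}$. Integrating over parameters within $n^{-3}$ of $(0,1)$ gives $Z(\mathcal P_1)\ge n^{-C}$. By stationarity, the chain started at $\mathcal P_1$ leaves $\mathcal U$ within $t$ steps with probability at most
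$$t\,Z(\partial\mathcal U)/Z(\mathcal P_1)\le t\,n^Ce^{-cT/\log n}.\tag{15}$$

*The posterior lies outside $\mathcal U$.* Let $f=(1-u)\varphi+u\phi_{1/K,1/K}$ with $u=c_2/K$, and put $Y=f(X)/\varphi(X)-1$. Then $Y\ge-1/2$, (13) gives $\mathsf EY\ge cu$, and a Gaussian integral gives $\mathsf EY^2\le Cu^2K$.

Use $\log(1+Y)\ge Y-Y^2$ and $|\log(1+Y)|\le2|Y|$. For small $c_2$, Chebyshev's inequality gives
$$\sum_i\log\{f(x_i)/\varphi(x_i)\}\ge cn/K.$$

In the stick-breaking representation of $Q$, require the first two atoms to be within $n^{-3}$ of $(0,1)$ and $(1/K,1/K)$. Require their weights to be at least $(1-1/n)(1-u)$ and $(1-1/n)u$. This event has prior probability at least $n^{-C}e^{-CK^2}$. On it, the mixture density is at least $(1-C/n)f$ at every observation. For small $c_1$, therefore,
$$Z\ge n^{-C}\exp(cn/K-CK^2)\ge\exp(c'n^{2/3}).$$
By (14), the posterior probability of $\mathcal U$ tends to zero. Together with (15), this proves the theorem. ∎

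### A.2. Proof of Theorem 4

An instance of three-dimensional matching consists of $q$ elements, divided into three equal classes, and $t$ triples, each containing one element from each class. We use the following theorem of Petrank (1994). For some $\delta>0$, and with each element lying in a bounded number of triples, it is NP-hard to distinguish instances having a perfect matching from those in which every matching misses at least $\delta q$ elements. We may assume that every element lies in a triple. Note that $t\le Cq$.

*An integer instance.* The following is a variant of the reduction to 4-Partition in Garey and Johnson (1979). Label the elements $u=1,\dots,q$ and put
$$a_u=M+10(u+q^4u^2+q^8u^3),$$
where $M$ is a large fixed power of $q$. For each triple $\{u,v,w\}$ create an item of value $-(a_u+a_v+a_w)$. For each element $u$, create as many items of value $a_u$ as there are triples containing it. Mark one of these items, and add to it $1$, $1$ or $-2$ according to the class of $u$.

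There are $m=4t$ items, and their sum is zero. Because $M$ is large, a zero-sum subset has three positive items for each negative one. Three numbers are determined by their first three power sums. So a zero-sum subset of size four consists of a triple and one item for each of its elements, and these three items are all marked or all unmarked. A perfect matching gives a partition into $t$ such subsets.

Conversely, suppose the items are partitioned into at least $(1-\delta')t$ zero-sum subsets. Their sizes are multiples of four, so at most $8\delta't$ items lie outside subsets of size four. The marked subsets of size four form a matching that misses at most $8\delta't$ elements. Fix $\delta'$ so that this is less than $\delta q$.

*The regression instance.* List the items as $d_0,\dots,d_n$, positive ones first, with $n=m-1$. Let $\tau$ be a fixed negative integer power of $m$, small enough that
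$$y_i=\tau(d_0+\dots+d_{i-1})\in[0,1].$$
Take $\sigma=m^{-\kappa}$ and $N=m^{2\kappa+1}$, with $\kappa$ a large fixed integer. Below, $C$ does not depend on $\kappa$, and $m$ is large depending on $\kappa$.

Extend every vector of values at the design points by zero at both ends. The successive jumps of $y$ are then $\tau d_j$. Regard the $m$ gaps as vertices. A kernel covering at least one design point is an edge, contributing its height to the jump at one endpoint and the negative of its height at the other.

Suppose there is a perfect matching. Then $3t$ kernels with positive heights fit $y$ exactly. Let their endpoints vary in the middle thirds of the appropriate gaps, and their heights vary by at most $\sigma/m^2$. With the likelihood normalized to have maximum one, this shows that the marginal likelihood satisfies
$$Z\ge\sigma^{3t}m^{-Cm}.\tag{16}$$

The prior probability of $J>m^2$ is at most $e^{-m^2}$. The likelihood is at most $e^{-m^2/2}$ when $\max_i|f(x_i)-y_i|>m\sigma$. By (16), with posterior probability tending to one,
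$$J\le m^2,\qquad\max_i|f(x_i)-y_i|\le m\sigma.\tag{17}$$

Form the graph of kernels with absolute height at least $\tau m^{-3}$. It can be read from the pattern. These edges contribute zero to the sum of the jumps over any connected component. Under (17), the items of a component therefore satisfy
$$\tau\Big|\sum d_j\Big|\le\tau/m+2m^2\sigma<\tau.$$
So every component is a zero-sum subset.

It remains to count components. Fix the parameters $\omega$ of $k$ kernels forming a forest, and fix all other atoms. Removing an edge divides its tree into two parts. Summing jumps over one part shows that (17) confines the height of that edge to an interval of length at most $4m^2\sigma$. Above the threshold, the intensity of a height has density at most $m^3/\tau$.

By (3), the prior probability that (17) holds and the graph contains a forest with $k$ edges is thus at most $(\sigma m^C)^k$. Take $k=\lceil(3+\delta')t\rceil$. By (16), the posterior probability of this event is at most $\sigma^{\delta't}m^{Cm}$, which tends to zero when $\kappa$ is large.

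Hence, with posterior probability tending to one, the graph has at least $(1-\delta')t$ components, all of zero sum. The assumed algorithm then finds a matching that misses fewer than $\delta q$ elements with probability at least $3/4-o(1)$. Such a matching can be checked in polynomial time and does not exist in a negative instance. Since $N$ is polynomial in $q$, the theorem follows. ∎
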